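# On the price of chaos: gradient bounds that no architecture can avoid

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with a chaotic attractor has exploding gradients. This is commonly taken to mean that no architecture can model chaotic data without them. The inference has a gap, because a wide or noise-driven network can imitate chaos without being chaotic. We treat all models that turn Gaussian initial states and noise into a time series differentiably, whatever their width, depth or memory, and with or without teacher forcing. We prove that an unforced model with bounded gradients produces either zero or infinite entropy per time step, whereas chaos has finite positive entropy $h$. Consequently, if a teacher supplies information at a rate below $h$, gradients must diverge as the reconstruction error $\varepsilon$ tends to zero. Above $h$ there is no such obstruction. For the Lorenz attractor, gradients must be at least of order $1/(\varepsilon\sqrt{\ln(1/\varepsilon)})$. For mixing hyperbolic attractors of maps the optimal order is exactly $1/\varepsilon$, and an accurate model that never breaks the equations of motion by more than a fixed tolerance has gradients exponential in the sequence length.

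## 1 Introduction

Backpropagation through time multiplies Jacobians along a trajectory, and the products tend to vanish or explode [2, 3]. Mikhaeil, Monfared and Durstewitz [1] tied their growth to the Lyapunov spectrum of the RNN and showed that they diverge on chaotic attractors. They concluded that chaotic data pose a problem that architecture cannot readily solve: a network constrained to have tame gradients will fit such data poorly. As a remedy they proposed sparse teacher forcing, at intervals of $\ln 2/\lambda_{\max}$.

Their theorem assumes that the *model* is chaotic, while their conclusion concerns chaotic *data*. These are different conditions. A network may store randomness in a large initial state, or receive fresh noise at each step. We will meet a small ReLU network whose Jacobian products vanish after finitely many steps, and which still generates trajectories of a chaotic map to any prescribed mean-square accuracy. So the question behind [1] remains: how large must the gradients of *any* model be if it reproduces a given chaotic system?

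We answer it with bounds that depend on the data alone. Let $h$ be the Kolmogorov–Sinai entropy of the data, $R$ the rate at which a teacher supplies information, and $\varepsilon$ the root-mean-square error per step over long sequences. For $R>h$, gradients can be avoided altogether. For $R<h$, the smallest possible gradient size behaves as follows when $\varepsilon\to0$.

| Data | Smallest gradient size |
|---|---|
| Any bounded stationary series with $0<h<\infty$ | $\gg\sqrt{\ln(1/\varepsilon)}$ |
| Entropy-expansive systems, including Lorenz | $\gtrsim 1/(\varepsilon\sqrt{\ln(1/\varepsilon)})$ |
| Expansive maps and transitive interval maps | $\gtrsim 1/\varepsilon$ |
| Mixing hyperbolic attractors of maps | $\asymp 1/\varepsilon$ |

The mechanism is simple to describe. A chaotic trajectory makes discrete choices, such as which wing of an attractor to visit next. A differentiable model has to interpolate between the alternatives. If its gradients are bounded, it is caught in between at a positive fraction of time steps, and its output then contains noise at every scale.

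## 2 Related works

*Exploding gradients and teacher forcing.* Links between Lyapunov exponents and gradients are developed in [1, 4], and for neural ODEs in [8]. Generalized teacher forcing [5] damps the Jacobians during training, and [6, 7] analyze the objectives that forcing induces. These works start from the dynamics of the model. The threshold $R=h$ resembles data-rate theorems for state estimation [15]. Our models, however, have unlimited private randomness and only need to match the law of the data, so a coding argument alone gives no obstruction.

*Entropy and growth of derivatives.* Ruelle's inequality [10] implies that a smooth deterministic RNN with $M$ units and entropy $h$ has $\lambda_{\max}\ge h/M$. Frączek and Polterovich [11] derive dimension-dependent growth bounds from mixing. Such bounds disappear as $M\to\infty$ and do not cover noise-driven networks. Lu [9] uses entropy to exclude attracting realizations of time-reversed chaos. A topological precedent for our Theorem 1 is that nontrivial factors of the shift on $[0,1]^{\mathbb Z}$ have positive mean dimension [12]. Distinguishing regular motion, chaos and noise by entropy across scales goes back to [13]. The imitation of chaos by random processes is a theme of Ornstein's theory [14].

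*Limits of generative models.* Maps from Gaussian noise need large derivatives to produce separated modes [16, 17] or large moments [18]. Chaotic trajectories are bounded, and their law may have connected support for every sequence length. The obstruction studied here arises as that length grows.

## 3 Theoretical analysis: Relation between data entropy and model gradients

### 3.1 Preliminaries: Data, models and entropy across scales

The data are a stationary process $(x_t)_{t\in\mathbb Z}$ in a bounded subset of $\mathbb R^N$, with Kolmogorov–Sinai entropy $h$. We write $\mathbf x=(x_1,\dots,x_T)$ and call the data *chaotic* if $0<h<\infty$. For a fully observed smooth system with a Sinai–Ruelle–Bowen (SRB) measure, $h$ is the sum of the positive Lyapunov exponents. Partial observations are also allowed. Information is measured in nats.

A *model* of length $T$ is a square-integrable random vector
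$$\hat{\mathbf x}=(\hat x_1,\dots,\hat x_T)=g(u,\xi)\in\mathbb R^{NT}.$$
Here $\xi$ is a standard Gaussian vector of any finite dimension, which collects initial states and noise. The *control signal* $u$ is any random variable independent of $\xi$, for example a teacher signal computed from the data. The map $g$ is measurable, and locally Lipschitz in $\xi$. It need not be causal and may depend arbitrarily on $T$. The model's *gradient size*, *forcing rate* and *error* are
$$G=\Big(\tfrac1T\,\mathbb E\|\nabla_\xi g\|_F^2\Big)^{1/2},\qquad \tfrac1T\,I(u;\hat{\mathbf x}),\qquad \tfrac1{\sqrt T}\,W_2(\hat{\mathbf x},\mathbf x).\tag{1}$$
$W_2$ is the quadratic Wasserstein distance between the laws. The error is thus the least root-mean-square discrepancy over all pairings of generated and true trajectories [19]. It does not require forecasting, and it is at most the root-mean-square training error.

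For an RNN with states $z_t$, readout $\hat x_t=Bz_t$, and randomness $\xi_k$ entering at step $k$,
$$G^2=\frac1T\sum_{t=1}^T\sum_{k\le t}\mathbb E\Big\|B\,\frac{\partial z_t}{\partial z_k}\,\frac{\partial^+z_k}{\partial\xi_k}\Big\|_F^2,\tag{2}$$
where $\partial^+$ is the immediate derivative. These are the Jacobian products studied in [1]. If the targets of a loss $\mathcal L=\frac12\|\hat{\mathbf x}-\text{target}\|^2$ carry independent white noise of variance $\sigma^2$, then $\mathbb E\|\nabla_\xi\mathcal L\|^2\ge\sigma^2G^2T$. So $G$ bounds the backpropagated error signals from below.

Our object of study is
$$G^*(\varepsilon,R)=\liminf_{T\to\infty}\ \inf\{G:\ \text{length }T,\ \text{error}\le\varepsilon,\ \text{forcing rate}\le R\}.\tag{3}$$

Throughout, $Z,Z'$ denote independent standard Gaussian vectors. For a square-integrable $Y\in\mathbb R^{NT}$, define its entropy and dimension per step at resolution $r$ by
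$$h_Y(r)=\frac{I(Y;Y+rZ)}{T},\qquad d_Y(r)=\frac{\mathbb E\|Y-\mathbb E[Y\mid Y+rZ]\|^2}{Tr^2}.\tag{4}$$
The second quantity is a finite-scale version of the MMSE dimension [21]. The I-MMSE identity [20] states that
$$h_Y(r_1)-h_Y(r_2)=\int_{r_1}^{r_2}d_Y(r)\,\frac{dr}{r}.\tag{5}$$
We use two further standard facts, proved in Appx. A.1.1. First, for any joint law of $Y,Y'$,
$$h_{Y+Y'}(\sqrt2\,r)\le h_Y(r)+\frac{\mathbb E\|Y'\|^2}{2Tr^2}.\tag{6}$$
Second, $h(r):=\lim_Th_{\mathbf x}(r)$ exists and increases to $h$ as $r\downarrow0$. For chaotic data we put $\Delta(r)=h-h(r)$.

### 3.2 Bounded gradients: Regular motion or noise

The first theorem relates what a model does at a coarse resolution $\delta$ to what it must do at any fine resolution $r$.

**Theorem 1.** *Every model with gradient size $G<\infty$ and forcing rate at most $R$ satisfies, for all $\delta,r>0$,*
$$h_{\hat{\mathbf x}}(\delta)\le R+\frac{11\,G}{\delta}\sqrt{d_{\hat{\mathbf x}}(r)}+\frac{Nr^2}{2\delta^2}.\tag{7}$$

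*Proof.* See Appx. A.2.1. ∎

Neither $T$ nor the dimension of $\xi$ appears in (7). If $a=h_{\hat{\mathbf x}}(\delta)-R>0$, it gives
$$d_{\hat{\mathbf x}}(r)\ge\Big(\frac{a\delta}{22\,G}\Big)^2\qquad\text{for all }r\le\delta\sqrt{a/N}.$$
By (5), the entropy per step then grows at least like a multiple of $\ln(1/r)$.

**Corollary 1.** *If a bounded stationary process is generated exactly by unforced models whose gradient sizes are bounded in $T$, then its entropy is $0$ or $\infty$.*

### 3.3 Chaotic data

Let $\Omega_T$ be the support of $\mathbf x$. The data are *entropy-expansive at scale $\rho$* if, for every $a>0$ and all large $T$, each subset of $\Omega_T$ of $\ell^\infty$-diameter at most $\rho$ can be covered by $e^{aT}$ $\ell^\infty$-balls of radius $a$.

By [22, Prop. 2.2], this holds for some $\rho$ whenever the data are orbits of a map on a compact set that is entropy-expansive in Bowen's sense. This means that the orbits staying within some fixed distance of any given orbit carry zero topological entropy. Examples include hyperbolic maps and flows [22], diffeomorphisms away from homoclinic tangencies [24], and the Lorenz attractor (sect. 4.2).

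**Theorem 2.** *Consider chaotic data. For $0\le R<h$, let $S=\sup_{\delta>0}\delta\,(h(\delta)-R)$.*

*(i) If $R<h$, then $G^*(\varepsilon,R)/\sqrt{\ln(1/\varepsilon)}\to\infty$ as $\varepsilon\to0$.*

*(ii) If in addition the data are entropy-expansive at scale $\rho$, then for all small $\varepsilon$,*
$$G^*(\varepsilon,R)\ge\frac{S\rho}{600\,\varepsilon\sqrt{\ln(1/\varepsilon)}}.$$

*(iii) If $R>h$, then $G^*(\varepsilon,R)=0$ for every $\varepsilon>0$.*

*Proof.* Let $R<h$. Then $S>0$, and $S<\infty$ because $h(\delta)\le\min\{h,\mathbb E\|x_1\|^2/(2\delta^2)\}$. Fix $\delta$ with $\delta(h(\sqrt2\delta)-R)>2S/3$. For a model with error at most $\varepsilon$, apply (6) in both directions to an optimal coupling. For every $r$,
$$h_{\mathbf x}(\sqrt2r)-\frac{\varepsilon^2}{2r^2}\le h_{\hat{\mathbf x}}(r)\le h_{\mathbf x}(r/\sqrt2)+\frac{\varepsilon^2}{r^2}.\tag{8}$$
Insert the lower bound at resolution $\delta$ into (7). This yields $r_0>0$ such that, for large $T$ and $\varepsilon,r\le r_0$, every admissible model with $G<\infty$ has $22\,G\sqrt{d_{\hat{\mathbf x}}(r)}\ge S$.

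Square this inequality, integrate it using (5), bound the entropy difference by (8), and let $T\to\infty$. For $r_1<r_2\le r_0$ we obtain
$$S^2\ln\frac{r_2}{r_1}\le484\,G^*(\varepsilon,R)^2\Big(\Delta(\sqrt2r_2)+\frac{2\varepsilon^2}{r_1^2}\Big).\tag{9}$$

(i) Take $r_1=\sqrt\varepsilon$. Then $\liminf_{\varepsilon\to0}G^{*2}/\ln(1/\varepsilon)\ge S^2/(968\,\Delta(\sqrt2r_2))$. Now let $r_2\to0$.

(ii) By Lemma 1 (Appx. A.1.1), $\Delta(r)\le e^{-\rho^2/(9r^2)}$ for small $r$. Put $L=\ln(1/\varepsilon)$, $\sqrt2r_2=\rho/(5\sqrt L)$ and $r_1=r_2/e$. The last factor in (9) is at most
$$\varepsilon^{25/9}+100e^2\varepsilon^2L/\rho^2.$$
The first term is negligible, and $220e<600$.

(iii) Let $u$ be the data rounded to a grid fine enough to give error at most $\varepsilon$, and put $\hat{\mathbf x}=u$. Then $G=0$, and the forcing rate $H(u)/T$ has a limit that is at most $h$. ∎

**Remark 1.** Part (i) assumes no smoothness, hyperbolicity or ergodicity of the data. It shows that $G\to\infty$ along every sequence of models with $T\to\infty$, vanishing error, and forcing rate at most $R<h$.

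### 3.4 Expansive maps

For many maps we can remove the logarithm and say what goes wrong in a model with small gradients. Let $x_{t+1}=f(x_t)$, where $f:K\to K$ is continuous and $K\subset\mathbb R^N$ is compact.

Following Kato [25], call $f$ *continuum-wise expansive* if there is $\rho>0$ with the following property. A compact connected set of two-sided orbits, in the product topology, consists of a single orbit whenever all its time slices have diameter at most $\rho$. Expansive maps have this property, so hyperbolic attractors of maps do. So do transitive interval maps, since they stretch every interval beyond a fixed length.

Let $v_t$ be the distance from $(\hat x_t,\hat x_{t+1})$ to the graph of $f$. The model's *violation frequency* at tolerance $\alpha$ is
$$\eta=\frac1T\sum_{t<T}\mathbb P(v_t>\alpha).$$

**Theorem 3.** *Let the data be chaotic orbits of a continuum-wise expansive map, and let $R<h$. There are $\alpha,c,\varepsilon_0,T_0>0$ such that every model with $T\ge T_0$, $G<\infty$, error at most $\varepsilon_0$ and forcing rate at most $R$ satisfies*
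$$G\,\big(\sqrt\eta+e^{-cT}\big)\ge c.\tag{10}$$
*In particular, $G^*(\varepsilon,R)\ge c\alpha/(\sqrt2\,\varepsilon)$ for $\varepsilon\le\varepsilon_0$.*

*Proof.* See Appx. A.2.2. ∎

**Remark 2.** If the model always obeys the dynamics up to $\alpha$, then $G\ge ce^{cT}$. This is exponential explosion with no assumption on the model's own dynamics. If instead $G$ stays bounded, errors larger than $\alpha$ occur at a fraction at least $c^2/(4G^2)$ of the steps of long sequences.

### 3.5 Upper bounds

**Theorem 4.**

*(i) Suppose the data are a measurable stationary function of an i.i.d. sequence. For every $\varepsilon>0$ there is an unforced ReLU RNN $z_t=\phi(Wz_{t-1}+V\xi_t+\beta)$, with strictly triangular $W$ and linear readout, whose error is at most $\varepsilon$ for all large $T$ and whose gradient size is bounded in $T$.*

*(ii) Suppose the data are a Hölder observable of a topologically mixing subshift of finite type, equipped with the Gibbs measure of a Hölder potential. Then $G^*(\varepsilon,0)\le C/\varepsilon$ for small $\varepsilon$.*

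*Proof.* See Appx. A.2.3. ∎

Markov partitions represent the SRB measure of a mixing hyperbolic attractor in the form (ii) [23]. Together with Theorems 2 and 3, this determines the order of $G^*$.

**Corollary 2.** *For a nontrivial mixing hyperbolic attractor of a $C^2$ diffeomorphism, with its SRB measure, $G^*(\varepsilon,R)\asymp1/\varepsilon$ as $\varepsilon\to0$ if $R<h$, and $G^*(\varepsilon,R)=0$ if $R>h$.*

## 4 Applications

### 4.1 Sparse teacher forcing

Suppose a teacher delivers $k$ bits every $\tau$ steps, which the model may use in any way. The forcing rate is at most $(k\ln2)/\tau+o(1)$. By Theorem 2, gradients must diverge as the error vanishes whenever
$$\tau>\frac{k\ln2}{h}.$$
For one bit, and an SRB measure with a single positive exponent, the right-hand side is the predictability time $\ln2/\lambda_{\max}$ used in [1]. This gives that time scale a meaning independent of architecture. It does not show that this interval is optimal for real-valued forcing, which carries more than one bit.

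### 4.2 Example 1: Lorenz system

Sample the Lorenz flow with the classical parameters $(10,28,8/3)$ at a fixed time step, starting from its SRB measure. The attractor is sectional hyperbolic [26], and the measure has finite positive entropy [27]. By [28, Thm. A], the time-one map of a $C^1$ flow is entropy-expansive on any compact sectional hyperbolic set with hyperbolic singularities. Rescaling time covers other sampling steps.

Theorem 2(ii) therefore gives, for all $R<h$,
$$G^*(\varepsilon,R)\gtrsim\frac1{\varepsilon\sqrt{\ln(1/\varepsilon)}}.$$
Since the flow is Bernoulli [29], Theorem 4(i) shows that $G^*(\varepsilon,R)$ is finite for each $\varepsilon>0$.

### 4.3 Example 2: An RNN of optimal order for the tent map

Let $f(x)=1-2|x|$ on $[-1,1]$ with the uniform measure. Its Jacobian products have size $2^t$. Its orbits satisfy $x_t=\operatorname{sign}(\xi_t)(1-x_{t+1})/2$ for i.i.d. Gaussian $\xi_t$. For $y\in[-1,1]$ and $a=(1-y)/2$, put
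$$\Psi(\xi,y)=\phi(\xi/w+a)-\phi(\xi/w-a)-\phi(a),$$
which clips $\xi/w$ to $[-a,a]$. Define
$$\hat x_t=\Psi(\xi_t,\Psi(\xi_{t+1},\dots,\Psi(\xi_{t+J-1},0)\dots)).$$
The map $\Psi$ is $\frac12$-Lipschitz in $y$. It equals $\operatorname{sign}(\xi)a$ unless $|\xi|<w$, an event of probability at most $w$. Hence
$$|\hat x_t-x_t|\le2^{-J}+\sum_{k<J}2^{-k}\mathbf 1_{\{|\xi_{t+k}|<w\}},\qquad \Big|\frac{\partial\hat x_t}{\partial\xi_{t+k}}\Big|\le\frac{2^{-k}}w\mathbf 1_{\{|\xi_{t+k}|<w\}}.$$
The error is at most $2^{-J}+2\sqrt w$, and $G^2\le4/(3w)$. Taking $w=\varepsilon^2/16$ and $J=\lceil\log_2(2/\varepsilon)\rceil$ gives error at most $\varepsilon$ and $G\le5/\varepsilon$.

A delay line and $J$ layers of three units compute this sequence with a fixed lag. So an RNN with $O(\ln(1/\varepsilon))$ units attains the lower bound of Theorem 3 up to a constant.

## 5 Discussion and conclusions

The claim that architecture cannot remove the gradient problem for chaotic data needs one correction. At any fixed tolerance, noise can stand in for chaos in Bernoulli systems, and gradients can stay bounded for all time. With this correction the claim holds for every differentiable model of the form considered here. Gradients diverge as the tolerance shrinks, unless information is supplied from outside at the entropy rate. For continuum-wise expansive maps, bounded gradients also force recurring violations of the dynamics.

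The results also say where remedies can act. Teacher signals and sampled discrete tokens both belong to $u$, through which nothing is differentiated. They remove the obstruction once they carry more than $h$ nats per step, and cannot do so below that rate.

Three limitations remain. First, $G$ measures the Jacobians that backpropagation transports. Their contributions to the gradient of a particular shared weight may cancel, and we make no claim about the running time of optimizers. Second, flows are not continuum-wise expansive, so we do not prove exponential explosion for them. Third, for the Lorenz attractor we have no upper bound on $G^*$ beyond finiteness.

## A Appendix

### A.1 Theorems: Preliminaries

#### A.1.1 Entropy across scales

We use the Gaussian channel bound $I(Y;Y+rZ)\le\mathbb E\|Y-y\|^2/(2r^2)$, valid for any constant $y$, and its conditional version. Because the two noises are independent,
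$$I\big((Y,Y');(Y+rZ,Y'+rZ')\big)\le I(Y;Y+rZ)+I(Y';Y'+rZ').$$
Adding the two outputs and applying data processing gives (6). The same inequality shows that $Th_{\mathbf x}(r)$ is subadditive in $T$, so $h(r)$ exists. It is nonincreasing in $r$ by (5).

Let $q$ round down to a dyadic grid of mesh $a$. The entropy rate of $(q(x_t))$ increases to $h$ as $a\to0$. By (6), $h(\sqrt2r)\le h+Na^2/(2r^2)$, and so $h(r)\le h$. Conversely,
$$\tfrac1TH(q(\mathbf x))\le h_{\mathbf x}(r)+H\big(q(x_1)\mid x_1+rZ\big).$$
The last term tends to $0$ with $r$, by lower semicontinuity of mutual information. Hence $h(r)\uparrow h$.

**Lemma 1.** *For chaotic data that are entropy-expansive at scale $\rho$, $\Delta(r)\le e^{-\rho^2/(9r^2)}$ for all small $r$.*

*Proof.* Let $Y=\mathbf x+rZ$, and let $U$ be $rZ/\rho$ with each coordinate rounded to the nearest integer. Then $\mathbf x$ lies in the cube of side $\rho$ centered at $Y-\rho U$.

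Fix $a>0$. For large $T$, cover the part of $\Omega_T$ in this cube by at most $e^{aT}$ open balls of radius $a$ with rational centers, taking the first such cover in a fixed enumeration. Let $J$ be the index of the first ball containing $\mathbf x$. The triple $(Y,U,J)$ determines each coordinate of $\mathbf x$ within $a$. For any $r'>0$, the chain rule and the conditional channel bound give
$$I(\mathbf x;\mathbf x+r'Z')\le I(\mathbf x;Y)+H(U)+aT+\frac{NTa^2}{2r'^2}.$$
Divide by $T$. Let $T\to\infty$, then $a\to0$, then $r'\to0$. This gives $\Delta(r)\le NH(U_1)$, where $U_1$ is one scalar coordinate of $U$.

For $k\ge1$ we have $\mathbb P(|U_1|\ge k)\le\exp(-(k-\frac12)^2\rho^2/(2r^2))$. Therefore $H(U_1)=O(r^{-2}e^{-\rho^2/(8r^2)})$, which proves the claim. ∎

#### A.1.2 Two Gaussian estimates

In this subsection $g:\mathbb R^m\to\mathbb R^n$ is locally Lipschitz, $X=g(\xi)$, and $\mathcal G^2=\mathbb E\|\nabla g\|_F^2<\infty$. We write $\|\cdot\|_*$ for the nuclear norm and $\xi'$ for an independent copy of $\xi$.

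The Ornstein–Uhlenbeck operator $P_sg(\xi)=\mathbb E_{\xi'}\,g(e^{-s}\xi+\sqrt{1-e^{-2s}}\,\xi')$ is self-adjoint and satisfies $\nabla P_s=e^{-s}P_s\nabla$. It multiplies the Hermite component of degree $k$ by $e^{-sk}$. If $w_k$ is the squared $L^2$ norm of that component of $g$, then $\mathcal G^2=\sum_kkw_k$. From $(1-e^{-x})^2\le x/2$ and $ke^{-2sk}\le1/(2es)$ we obtain
$$\mathbb E\|g-P_sg\|^2\le\frac{s\,\mathcal G^2}2,\qquad\mathbb E\|\nabla P_sg\|_F^2\le\frac{\mathbb E\|g\|^2}{2es}.\tag{11}$$

The next lemma is an auxiliary estimate, and we do not optimize its constant. Its first step is the comparison of Wasserstein and Zolotarev distances [30, 31], proved here by Ilmanen's insertion argument. Its second step uses the Maurey–Pisier rotation [33].

**Lemma 2.** $I(X;X+\delta Z)\le7\,\mathbb E\|\nabla g\|_*/\delta$.

*Proof.* By scaling, take $\delta=1$. Let $P$ and $Q$ be the laws of $(\xi,X)$ and $(\xi',X)$.

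*Step 1.* By Kantorovich duality, $W_2^2(P,Q)$ is the supremum of $\int a\,dP-\int b\,dQ$ over bounded continuous $a,b$ with $a(v)-b(v')\le\|v-v'\|^2$. For such a pair define
$$A(w)=\sup_v\{a(v)-2\|v-w\|^2\},\qquad B(w)=\inf_v\{b(v)+2\|v-w\|^2\}.$$
Then $a\le A\le B\le b$, and $A+2\|\cdot\|^2$ is convex. The function $\Phi=B+2\|\cdot\|^2$ satisfies
$$\Phi(w+y)+\Phi(w-y)-2\Phi(w)\le8\|y\|^2.$$
Its convex envelope $\Phi^c$ satisfies the same inequality, as one sees by translating convex combinations by $\pm y$.

Thus $F=\Phi^c-2\|\cdot\|^2$ lies between $a$ and $b$, and its second differences are bounded in absolute value by $4\|y\|^2$. After mollification we conclude that
$$W_2^2(P,Q)\le\sup_F\int F\,d(P-Q),$$
where $F$ ranges over bounded smooth functions with $\|\nabla^2F\|_{op}\le4$. Such functions have bounded gradients.

*Step 2.* Put $p=\xi\cos\theta+\xi'\sin\theta$ and $q=dp/d\theta$. These are independent standard Gaussians, and $\xi=p\cos\theta-q\sin\theta$. Integration by parts in $q$ gives
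$$\frac d{d\theta}\mathbb EF(p,g(\xi))=\mathbb E\langle\nabla_1F,q\rangle=-\sin\theta\;\mathbb E\langle\nabla_2\nabla_1F,\nabla g\rangle.$$
The mixed block of the Hessian has operator norm at most $4$. Integrating over $[0,\pi/2]$ yields $W_2^2(P,Q)\le4\,\mathbb E\|\nabla g\|_*$.

Let $\gamma$ be the standard Gaussian law on $\mathbb R^{m+n}$. Joint convexity of relative entropy, applied to an optimal coupling, gives
$$I(\xi+Z';X+Z)=\mathrm{KL}(P*\gamma\,\|\,Q*\gamma)\le\tfrac12W_2^2(P,Q)\le2\,\mathbb E\|\nabla g\|_*.\tag{12}$$

*Step 3.* Write $\xi=\sum_{j\ge1}2^{-j/2}\zeta_j$ with independent standard Gaussians $\zeta_j$. Given $\zeta_1,\dots,\zeta_{j-1}$, the vector $\xi$ is a constant plus $2^{-(j-1)/2}\xi^{(j)}$, where $(\xi^{(j)},\sqrt2\zeta_j)$ has the law of $(\xi,\xi+Z')$. Apply (12) to $g$ as a function of $\xi^{(j)}$ and average:
$$I(\zeta_j;X+Z\mid\zeta_1,\dots,\zeta_{j-1})\le2\cdot2^{-(j-1)/2}\,\mathbb E\|\nabla g\|_*.$$
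The $\zeta_j$ determine $X$. Summing over $j$ proves the lemma, since $2/(1-2^{-1/2})<7$. ∎

The second estimate is an argument of van Trees type [32].

**Lemma 3.** *Let $\mathcal M=\mathbb E\|X-\mathbb E[X\mid X+rZ]\|^2$. For every $s>0$,*
$$\mathbb E\|\nabla P_sg\|_*\le\sqrt{\mathcal M}\,\Big(\frac{\mathcal G^2}{r^2}+\frac n{2es}\Big)^{1/2}.$$

*Proof.* Let $U(\xi)$ be the partial isometry in the polar decomposition of $\nabla P_sg$, and put $C=e^{-s}P_sU$. Then $\|C\|_{op}\le1$ and $\|U\|_F^2\le n$. Every $\varphi$ in the Gaussian Sobolev space $W^{1,2}$ satisfies
$$\mathbb E\langle\nabla\varphi,C\rangle=\mathbb E\langle\nabla P_s\varphi,U\rangle.$$
For $\varphi=g$ this equals $\mathbb E\|\nabla P_sg\|_*$. By (11) and the Riesz representation theorem, the functional has the form $\mathbb E\langle\varphi,\kappa(\xi)\rangle$ with $\mathbb E\|\kappa\|^2\le n/(2es)$.

Take a smooth compactly supported estimator $\psi$. Put $\varphi=g-\psi(g+rZ)$ and $D=C\,\nabla g^{\mathsf T}$. Apply the representation for each fixed $Z$, and separately integrate by parts in $Z$:
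$$\mathbb E\langle\varphi,\kappa\rangle=\mathbb E\langle\nabla g,C\rangle-\mathbb E\langle\nabla\psi,D\rangle,\qquad\mathbb E\langle\varphi,DZ\rangle=-r\,\mathbb E\langle\nabla\psi,D\rangle.$$
Hence $\mathbb E\langle\nabla g,C\rangle=\mathbb E\langle\varphi,\kappa-DZ/r\rangle$.

The vectors $\kappa$ and $DZ$ are orthogonal in $L^2$, and $\mathbb E\|DZ\|^2\le\mathcal G^2$. Apply Cauchy–Schwarz and take the infimum over $\psi$. By density, the infimum of $\mathbb E\|\varphi\|^2$ is $\mathcal M$. ∎

### A.2 Theorems: Proofs

#### A.2.1 Proof of Theorem 1

Fix a value of $u$, and use the notation of A.1.2 for $g(u,\cdot)$, with $n=NT$. If $\mathcal G=0$, the output is constant and the bound below is trivial. Otherwise set $s=nr^2/\mathcal G^2$. Apply (6) to the decomposition $g=P_sg+(g-P_sg)$, and then use Lemma 2, (11) and Lemma 3:
$$I(X;X+\delta Z)\le\frac{7\sqrt2}{\delta}\,\mathbb E\|\nabla P_sg\|_*+\frac{s\,\mathcal G^2}{2\delta^2}\le\frac{11\,\mathcal G\sqrt{\mathcal M}}{r\delta}+\frac{nr^2}{2\delta^2}.$$
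Here we used $7\sqrt2\sqrt{1+1/(2e)}<11$.

Now average over $u$. We have $\mathbb E_u\mathcal G^2=TG^2$. Also $\mathbb E_u\mathcal M\le Tr^2d_{\hat{\mathbf x}}(r)$, because knowing $u$ can only improve estimation. Cauchy–Schwarz gives
$$\frac1TI(\hat{\mathbf x};\hat{\mathbf x}+\delta Z\mid u)\le\frac{11\,G}\delta\sqrt{d_{\hat{\mathbf x}}(r)}+\frac{Nr^2}{2\delta^2}.$$
Finally, the chain rule and data processing give
$$h_{\hat{\mathbf x}}(\delta)\le R+\frac1TI(\hat{\mathbf x};\hat{\mathbf x}+\delta Z\mid u).\tag{13}$$
Combining the last two displays proves (7). ∎

#### A.2.2 Proof of Theorem 3

Constants in this proof depend only on the data, $f$ and $R$.

*Step 1: Two runs of the model often differ.* Let $\hat{\mathbf x}'=g(u,\xi')$, and fix $\delta$ with $h(\sqrt2\delta)>R$. By (13) and the channel bound,
$$h_{\hat{\mathbf x}}(\delta)\le R+\frac{\mathbb E\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2}{4T\delta^2}.$$
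By (8) there is $\nu>0$ such that $\mathbb E\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2\ge3\nu T$ for small $\varepsilon_0$ and large $T$. Decrease $\rho$ and $\varepsilon_0$ so that $\rho^2\le\nu$ and $6\varepsilon_0^2\le\nu$. With $E_t=\{\|\hat x_t-\hat x_t'\|\ge\rho\}$,
$$\|\hat x_t-\hat x_t'\|^2\le\rho^2+3(\operatorname{diam}K)^2\mathbf 1_{E_t}+3\operatorname{dist}(\hat x_t,K)^2+3\operatorname{dist}(\hat x_t',K)^2.$$
Summing expectations gives
$$\sum_t\mathbb P(E_t)\ge pT,\qquad p=\frac{\nu}{3(\operatorname{diam}K)^2}.\tag{14}$$

*Step 2: Paths of approximate orbits stretch.* We claim that there are $n$ and $\alpha>0$ with the following property. Suppose $(y_k(s))_{|k|\le n}$ is a continuous path on a compact interval, and all consecutive pairs $(y_k,y_{k+1})$ stay within $2\alpha$ of the graph of $f$. If the image of $y_0$ has diameter at least $\rho/2$, then the image of some $y_k$ has diameter at least $\rho$.

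Otherwise, take counterexamples with $\alpha=1/n$ and $n\to\infty$, and extend them by a constant for $|k|>n$. Their images are compact connected subsets of one compact metrizable product space. A Hausdorff limit point is a compact connected set of true orbits. All its slices have diameter at most $\rho$, and its slice at time $0$ has diameter at least $\rho/2$. This contradicts continuum-wise expansivity.

For a path $(y_t(s))_{1\le t\le T}$, call a closed parameter interval *$t$-large* if its image under $y_t$ has diameter at least $\rho$. Such an interval contains two non-overlapping intervals whose images have diameter at least $\rho/2$, and the claim applies to each.

Fix $j$ with $2^j\ge2(2\ell+1)$, where $\ell=jn$. For $\ell<t\le T-\ell$, put $V_t=\max_{t-\ell\le k<t+\ell}v_k$, evaluated along the path. Iterating $j$ times gives:

(∗) A $t$-large interval on which $V_t\le2\alpha$ contains $2(2\ell+1)$ non-overlapping intervals, each of which is $k$-large for some $k$ with $|k-t|\le\ell$.

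*Step 3: Counting along a random path.* Join the two runs by
$$y(s)=g(u,\xi\cos s+\xi'\sin s),\qquad 0\le s\le\pi/2.$$
This path is Lipschitz, and each $y(s)$ has the law of $\hat{\mathbf x}$. The rotated Gaussian is independent of its derivative, so $\mathbb E\|\dot y(s)\|^2=G^2T$.

Let $n_t$ be the maximal number of non-overlapping $t$-large intervals. Then $n_t\ge\mathbf 1_{E_t}$, and $\rho n_t$ is at most the length of $y_t$. Hence $\sum_t\mathbb En_t\le CGT$.

Let $w_t(s)$ be the speed of $(y_{t-\ell},\dots,y_{t+\ell})$. It dominates both $\|\dot y_t\|$ and $|\dot V_t|$. Consider a $t$-large interval on which $V_t$ somewhere exceeds $2\alpha$. Either $V_t>\alpha$ throughout, or $V_t$ crosses $[\alpha,2\alpha]$. In both cases the integral of $w_t\mathbf 1_{\{V_t>\alpha\}}$ over the interval is at least $\min(\rho,\alpha)$. A non-overlapping family therefore contains at most
$$b_t=\frac1{\min(\rho,\alpha)}\int_0^{\pi/2}w_t\mathbf 1_{\{V_t>\alpha\}}\,ds$$
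such intervals.

For each $s$ we have $\sum_t\mathbb Ew_t^2\le(2\ell+1)G^2T$ and $\sum_t\mathbb P(V_t>\alpha)\le2\ell\eta T$. By Cauchy–Schwarz, $\sum_t\mathbb Eb_t\le CG\sqrt\eta\,T$. Applying (∗) to the remaining intervals of a maximal family gives
$$n_t\le b_t+\frac1{2(2\ell+1)}\sum_{|k-t|\le\ell}n_k.$$

Put $A_i=\sum_{i\ell<t\le T-i\ell}\mathbb En_t$. Summing the last inequality gives $A_i\le CG\sqrt\eta\,T+A_{i-1}/2$, and so
$$A_i\le CGT\,(2\sqrt\eta+2^{-i}).$$
For $i=\lfloor pT/(4\ell)\rfloor$, (14) gives $A_i\ge pT-2i\ell\ge pT/2$. This proves (10).

Finally, under any coupling with the data, $v_t^2\le\|\hat x_t-x_t\|^2+\|\hat x_{t+1}-x_{t+1}\|^2$. Error at most $\varepsilon$ therefore implies $\eta\le2\varepsilon^2/\alpha^2$, and the bound on $G^*$ follows. ∎

#### A.2.3 Proof of Theorem 4

(i) We may take the i.i.d. sequence to be Gaussian and write $x_t=\Phi((\xi_{t+k})_{k\in\mathbb Z})$. By martingale convergence and the density of one-hidden-layer ReLU networks in Gaussian $L^2$, $\Phi$ is within $\varepsilon/2$ in $L^2$ of such a network on finitely many coordinates.

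An RNN can keep these inputs in a delay line, storing each as $\phi(\xi)$ and $\phi(-\xi)$, and evaluate the hidden layer in one more step. Its recurrent matrix is strictly triangular. Each output is a fixed Lipschitz function of boundedly many inputs, so $G$ is bounded in $T$. The lag does not change the stationary law, and the initial state affects only finitely many outputs.

(ii) We use a coupling of the kind found in [34]. For these Gibbs measures, the conditional probability of the next symbol is Hölder in the past and bounded below on allowed symbols [23]. Group the symbols into words of a fixed length, long enough that every past can be followed by a word ending in the symbol $1$.

There are then $p>0$ and $\theta<1$ with two properties. Every allowed next word has probability at least $2p$. Word probabilities differ by $O(\theta^k)$ for pasts that share their last $k$ words. Order the words so that those ending in $1$ come first. Sample the $j$-th word by the inverse distribution function from $U_j$, the uniform variable obtained from $\xi_j$ through the normal distribution function.

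Consider two runs, with arbitrary pasts, driven by Gaussian vectors $\xi,\tilde\xi$ whose corresponding coordinates have correlation $e^{-s}$, for small $s\ge0$.

- Any fixed threshold separates $U_j$ and $\tilde U_j$ with probability $O(\sqrt s)$. So if the last $k$ words agree, the next words differ with probability at most $C_0(\theta^k+\sqrt s)$.
- With probability at least $p$, both $U_j$ and $\tilde U_j$ are below $2p$. Both new words then end in $1$, and they coincide if the two pasts ended in the same symbol.

Choose $k_0$ with $C_0\sum_{k\ge k_0}\theta^k\le1/4$. Let $n=\lfloor1/(4C_0\sqrt s)\rfloor$, with $n=\infty$ for $s=0$. Whatever the two pasts, with probability at least $c_0=p^{k_0+1}/2$ the next $n$ words all agree, except possibly the first.

Restart this trial after each failure. Each trial accounts for at most two disagreements, so any $n$ consecutive words contain at most $2/c_0$ disagreements in expectation. Among $T$ words the expected number is therefore $O(1+T\sqrt s)$.

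Define $\Gamma(\xi)\in\mathbb R^{NT}$ by sampling $T$ words from a fixed past, extending them admissibly by a fixed rule, and evaluating the observable at times $1,\dots,T$. By Hölder continuity, each differing word contributes $O(1)$ to the squared distance between outputs. The entire past and the extension also contribute $O(1)$. Hence
$$\mathcal E:=\mathbb E\|\Gamma(\xi)-\Gamma(\tilde\xi)\|^2\le C(1+T\sqrt s).$$
Taking $s=0$ and drawing the second past from the Gibbs measure also gives $W_2^2(\Gamma(\xi),\mathbf x)\le C$.

For $s>0$, use the smooth model $g=P_s\Gamma$. In terms of the Hermite weights $w_k$ of $\Gamma$, we have $\mathcal E=2\sum_k(1-e^{-sk})w_k$. Since $xe^{-2x}\le1-e^{-x}$,
$$\mathbb E\|g-\Gamma\|^2\le\frac{\mathcal E}2,\qquad\mathbb E\|\nabla g\|_F^2\le\frac{\mathcal E}{2s}.$$
For large $T$ the error is thus $O(s^{1/4})$ and $G=O(s^{-1/4})$. Taking $s$ to be a small multiple of $\varepsilon^4$ completes the proof. ∎
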